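# Gradient Descent with Random Minibatches as Gaussian Dropout

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how random minibatches change gradient descent in high-dimensional non-linear models, including smooth neural networks of bounded width. The data set is fixed, the labels are arbitrary, and the sampling noise may have an effect of order one. We prove that the mean iterate performs gradient descent on a Gaussian dropout loss, whose noise covariance obeys an explicit recursion. The error is controlled by one number, the normalized fourth moment of the Gram matrix. For scalar outputs, the description is valid for all admissible losses if and only if this number tends to zero. For penalized convex losses and stable steps it holds for all time and identifies the loss that averaged minibatch gradient descent minimizes. In the linear model, we deduce that minibatch noise can make a robust estimator strictly more efficient than its full-batch version with any fixed ridge penalty.

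*Keywords:* Gradient Descent, Random Minibatch Sampling, Dropout, Implicit Regularization, High-Dimensional Statistics

## 1 Introduction

Randomness in a training algorithm is widely believed to regularize the fitted model. For dropout, the regularizer can be written down by averaging the loss over the masks [5, 17]. For minibatch sampling, the same average returns the original loss, so any regularization must come from the dynamics.

Mash'al [13] proposed to regard minibatch sampling as dropout applied to the rows of the design matrix. For least squares, that thesis shows that the mean iterate converges to the ordinary least squares estimator and that the second moment follows an affine recursion. It remarks that the limiting covariance can have a small spectral norm and still a large trace, and it leaves non-linear models for future work.

We show that this remark leads to the answer in the non-linear case. A fluctuation spread thinly over many directions perturbs each pre-activation by a Gaussian variable of order one. A quadratic loss has the same mean gradient with or without this perturbation, but a general loss is smoothed by it. The analogy with dropout then becomes a theorem.

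### 1.1 Outline

Section 2 introduces the model and the dropout recursion. Section 3 proves the main theorem and its converse. Section 4 treats infinite training time, and Section 5 computes the statistical effect in the linear model. Elementary matrix inequalities are proved in the appendix.

### 1.2 Research questions

Our main question is: "Which loss does gradient descent with random minibatches descend on a given data set?" We divide it into three parts.

Firstly: "For which designs do the mean and covariance obey closed equations?" Theorems 3.1 and 3.7 place the worst-case error of the Gaussian equations between $c\mu^{3/2}$ and $C\mu^{1/8}$, where $\mu$ is the design statistic in (2).

Secondly: "What is the limit of the averaged iterates?" Theorem 4.1 identifies it, up to a vanishing error, with the minimizer of a smoothed loss.

Lastly: "Can minibatch noise improve an estimator?" For least squares it cannot, by Jensen's inequality. Theorem 5.1 and Corollary 5.2 show that for other convex losses it can.

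### 1.3 Literature review

Exact moment recursions for least squares are given in [5, 6, 13]. Paquette et al. [14] describe multi-pass stochastic gradient descent on a broad class of data matrices, also for quadratic losses.

For non-linear losses, the high-dimensional limit theorems known to us rely on a probabilistic model of the data. One-pass training is analyzed in [2, 7], with Gaussian data and Gaussian mixtures as the main examples. Gheissari and Jagannath [10] extend this to mixtures of product measures with a delocalized initialization. Fan and Wang [9] treat multi-pass training over bounded time, for data with independent coordinates and a sample size proportional to the dimension. Their limit has memory and Poisson jumps. Our theorem uses no randomness in the data. Its condition excludes their proportional regime, and our converse shows that this is unavoidable.

The view that gradient noise smooths the loss was advanced by Kleinberg, Li and Yuan [11]. Dieuleveut, Durmus and Bach [8] expand the resulting bias for small learning rates. Gaussian moment closure is a classical approximation [15], and Schmid and Murray [16] derive moment equations for stochastic gradient descent and test them on a network. What is new here is a proof that the Gaussian closure is asymptotically exact, together with a criterion for when it is.

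Our proofs borrow the semigroup method for variance bounds [1] and Chatterjee's idea of applying a Poincaré inequality twice [4]. Wasserstein contraction of Gaussian approximations appears, for Langevin dynamics, in [12].

### 1.4 Notation and definitions

We write $|\cdot|$ for the Euclidean (Frobenius) norm of a vector, matrix or tensor. The spectral norm is $\|\cdot\|$, the trace norm is $\|\cdot\|_{\rm tr}$, and $\operatorname{Var}Y=\mathbb E|Y-\mathbb EY|^2$. The symbol $\operatorname{av}$ denotes the average over an index, $g$ is a standard Gaussian variable or vector, and $W_2$ is the quadratic Wasserstein distance. Unless stated otherwise, $C$ depends only on the quantities $q,L,T$ below.

We use two inequalities from [3, Chapter 3], applied coordinatewise.

- **Efron–Stein.** If $f$ is a function of independent Bernoulli($p$) variables, then $\operatorname{Var}f\le p(1-p)\sum_i\mathbb E|f^{(i,1)}-f^{(i,0)}|^2$. The superscript fixes the value of the $i$-th variable.
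- **Gaussian Poincaré.** If $Y$ is Gaussian, then $\operatorname{Var}f(Y)\le\|\operatorname{Cov}Y\|\,\mathbb E|\nabla f(Y)|^2$.

## 2 What is Gaussian dropout?

When many inputs of a neuron are dropped independently, its pre-activation is nearly Gaussian. The averaged loss is then close to a Gaussian smoothing of the original one [18]. We use the name *Gaussian dropout* for objectives of this form. In ordinary dropout the variance is a function of the weights, whereas here it will be a separate state variable.

### 2.1 Description of the model

Sample $i\in\{1,\dots,n\}$ consists of a matrix $X_i\in\mathbb R^{q\times d}$ and a loss $\ell_i:\mathbb R^q\to\mathbb R$, which includes its label. With $\lambda\ge0$, the objective is
$$\mathcal L(\beta)=\operatorname{av}\ell_i(X_i\beta)+\tfrac\lambda2|\beta|^2 .$$
Let $\psi_i=\nabla\ell_i$, and let the $D_{k,i}$ be independent Bernoulli($p$) variables, $0<p\le1$. From a deterministic $\beta_0$, the algorithm with learning rate $\alpha>0$ is
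$$\beta_{k+1}=(1-\alpha\lambda)\beta_k-\eta\sum_iD_{k+1,i}X_i^\top\psi_i(X_i\beta_k),\qquad \eta=\frac{\alpha}{np}.\tag{1}$$
Put $\mathbb X=\operatorname{av}X_i^\top X_i$, $r=\max_i|X_i|^2$ and $K_{ij}=|X_iX_j^\top|$. Define
$$\mu_i=r^{-3}\operatorname{av}_jK_{ij}^4,\qquad \mu=\operatorname{av}\mu_i.\tag{2}$$

**Assumption 2.1.** *The design is scaled so that $\|\mathbb X\|=1$. For some $L\ge1$, each $\psi_i$ is $C^4$ with $|\nabla^j\psi_i|\le L$ for $0\le j\le4$, and $\alpha,\lambda,\eta r\le L$.*

The bound on $\eta r$ allows one use of a sample to change its pre-activation by order one. The case $q=1$ includes logistic and smooth robust regression.

For a network of bounded width and depth, write $\beta=(W,\vartheta)$, where $W$ is the first layer, and set $X_i\beta=(Wx_i,\vartheta)$. The smoothness conditions hold for sigmoid activations and the cross-entropy loss if the upper weights are frozen or are trained through a bounded parametrization such as $\tanh$.

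The number $r$ is an effective dimension. Since $\operatorname{av}_jK_{ij}^2\le r$,
$$\mu_i\le r/n+\max_{j\ne i}(K_{ij}/r)^2 .$$
Thus $\mu$ is small whenever $r\ll n$ and distinct samples are nearly orthogonal.

For $d\times d$ matrices, put $\|B\|_*=\|B\|_{\rm tr}+\sqrt r\,|B|$. The following lemma is proved in Appendix A.

**Lemma 2.2.** *For vectors $u,v_i$ and matrices $B,M_i$ of compatible sizes:*

*(a) $\operatorname{av}|X_iu|^2\le|u|^2$, $\ |\operatorname{av}X_i^\top v_i|^2\le\operatorname{av}|v_i|^2$, and $\|\operatorname{av}X_i^\top M_iX_i\|\le\max\|M_i\|$.*

*(b) $\operatorname{av}|X_iBX_i^\top|^2\le r|B|^2$, $\ |\operatorname{av}X_i^\top M_iX_i|^2\le r\operatorname{av}|M_i|^2$, and $\|\operatorname{av}X_i^\top M_iX_i\|_*^2\le4r^2\operatorname{av}|M_i|^2$.*

*(c) $r^{-3}\le\mu\le1$ and $\operatorname{av}_{i,j}K_{ij}^3\le r^2\sqrt\mu$.*

*(d) $\operatorname{av}\mathbf 1\{\mu_i\le\kappa^3\}|X_iu|^4\le\kappa r|u|^4$ for every $\kappa>0$.*

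### 2.2 The dropout recursion

For a covariance matrix $A$, the Gaussian dropout loss is
$$\mathcal L_A(m)=\operatorname{av}\mathbb E\,\ell_i\big(X_im+(X_iAX_i^\top)^{1/2}g\big)+\tfrac\lambda2|m|^2.$$
Write $F=\nabla\mathcal L$, $H=\nabla^2\mathcal L$, $\sigma=(1-p)\eta$ and
$$\Gamma(\beta)=\operatorname{av}X_i^\top(\psi_i\psi_i^\top)(X_i\beta)X_i.$$
Then (1) reads $\beta_{k+1}=\beta_k-\alpha F(\beta_k)+\xi_{k+1}$. Given the past, $\xi_{k+1}$ has mean zero and covariance $\alpha\sigma\Gamma(\beta_k)$.

Starting from $m_0=\beta_0$ and $A_0=0$, let $Z_k\sim N(m_k,A_k)$ and define
$$\begin{aligned}m_{k+1}&=m_k-\alpha\,\mathbb EF(Z_k)=m_k-\alpha\nabla\mathcal L_{A_k}(m_k),\\ A_{k+1}&=(I-\alpha\mathbb EH(Z_k))\,A_k\,(I-\alpha\mathbb EH(Z_k))+\alpha\sigma\,\mathbb E\Gamma(Z_k).\end{aligned}\tag{3}$$
This recursion is deterministic and requires only $q$-dimensional integrals. For least squares it gives the exact moments, and it is the version of [13, equation (14)] that is centered and conditional on the responses.

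## 3 Gradient descent with random minibatches in non-linear models

An *evaluation family* is a finite list of pairs $(X_j',\varphi_j)$. Here $X_j'\in\mathbb R^{q\times d}$ satisfies $|X_j'|^2\le Lr$ and $\|\operatorname{av}X_j'^\top X_j'\|\le L$, and $\varphi_j\in C^3$ has derivatives of orders one to three bounded by $L$. Examples are training or test points, together with their losses or predictions. The first inequalities of Lemma 2.2(a) and (b) hold for the $X_j'$ up to a constant.

**Theorem 3.1.** *(Minibatches Act as Gaussian Dropout). Under Assumption 2.1, for all $k\le T/\alpha$,*
$$|\mathbb E\beta_k-m_k|+\|\operatorname{Cov}\beta_k-A_k\|_{\rm tr}\le C\mu^{1/8}.\tag{4}$$
*For every evaluation family,*
$$\operatorname{av}_j\big|\mathbb E\varphi_j(X_j'\beta_k)-\mathbb E\varphi_j(X_j'Z_k)\big|^2\le C\mu^{1/4},\tag{5}$$
$$\mathbb E\big|\operatorname{av}_j\varphi_j(X_j'\beta_k)-\operatorname{av}_j\mathbb E\varphi_j(X_j'Z_k)\big|^2\le C\mu^{1/4}.\tag{6}$$

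No convexity is assumed, and $C$ does not depend on $n,d,r,p$ or $\beta_0$. By (5), averaging predictions over independent training runs amounts to predicting with Gaussian dropout. By (6), the recursion gives the training and test losses of a single run.

For the proof, call the problem *$\kappa$-regular* if $\mu\le\kappa^3\le1$ and $\psi_i\equiv0$ whenever $\mu_i>\kappa^3$. Lemma 2.2(c) then gives $\kappa r\ge1$, and clearly $\sqrt\mu\le\kappa$. We first treat regular problems and remove this restriction at the end. All time indices in this section are at most $T/\alpha$.

### 3.1 Analysis of the sensitivity of the iterates

**Lemma 3.2.** *Let $z_0$ be deterministic and*
$$z_{k+1}=(1-\alpha\lambda)z_k-\eta\sum_iD_{k+1,i}X_i^\top(M_{k,i}X_iz_k+f_{k,i}),$$
*where $M_{k,i}$ and $f_{k,i}$ depend only on the first $k$ batches and $\|M_{k,i}\|\le L$. Then*
$$\mathbb E|z_k|^2\le C\Big(|z_0|^2+\alpha\sum_{s<k}\mathbb E\operatorname{av}|f_{s,i}|^2\Big).$$
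*If all $f_{k,i}$ vanish, then also $\mathbb E|z_k|^4\le C|z_0|^4$.*

*Proof.* Condition on the past and put $f^2=\operatorname{av}|f_{k,i}|^2$. Write $z_{k+1}=b+\zeta$, where
$$\zeta=\sum_i(D_{k+1,i}-p)a_i,\qquad a_i=-\eta X_i^\top(M_{k,i}X_iz_k+f_{k,i}).$$
By Lemma 2.2(a), $|b|\le(1+C\alpha)|z_k|+\alpha f$. Since $np\eta^2r=\alpha\eta r\le L\alpha$,
$$\mathbb E|\zeta|^2\le p\sum|a_i|^2\le C\alpha(|z_k|^2+f^2).$$
Hence $\mathbb E|z_{k+1}|^2\le(1+C\alpha)|z_k|^2+C\alpha f^2$, and we iterate.

If $f=0$, then $|a_i|\le L\eta r|z_k|\le C|z_k|$. Therefore
$$\mathbb E|\zeta|^4\le3\Big(p\sum|a_i|^2\Big)^2+p\sum|a_i|^4\le C\alpha|z_k|^4.$$
It follows that $\mathbb E|b+\zeta|^4\le|b|^4+8|b|^2\mathbb E|\zeta|^2+3\mathbb E|\zeta|^4\le(1+C\alpha)|z_k|^4$. $\square$

Let $\beta_k(w)$ be the iterate started at $w$, and put $P_kR(w)=\mathbb ER(\beta_k(w))$. Call a $C^2$ map $R$ from $\mathbb R^d$ to a Euclidean space *tame* if, at every point,
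$$|\nabla R\,u|\le C|u|,\qquad|\nabla^2R[u,v]|\le C\sqrt{\kappa r}\,|u||v|.$$

**Lemma 3.3.** *In a $\kappa$-regular problem, if $R$ is tame, then $P_kR$ is tame and*
$$\operatorname{Var}R(\beta_k)\le C\big(r^{-1}\mathbb E|\nabla R(\beta_k)|^2+\kappa\big).\tag{7}$$

*Proof.* The vectors $u_k=\nabla\beta_k(w)u$ and $v_k=\nabla\beta_k(w)v$ obey Lemma 3.2 with $f_{k,i}=0$. The second derivative $\nabla^2\beta_k(w)[u,v]$ obeys it with $z_0=0$ and $f_{k,i}=\nabla^2\psi_i[X_iu_k,X_iv_k]$. Lemma 2.2(d) gives $\operatorname{av}|f_{k,i}|^2\le C\kappa r|u_k|^2|v_k|^2$. Thus
$$\mathbb E|u_k|^4\le C|u|^4,\qquad\mathbb E|\nabla^2\beta_k(w)[u,v]|^2\le C\kappa r|u|^2|v|^2.$$
By the chain rule, $P_kR$ is tame. For each coordinate $R^a$, Cauchy–Schwarz gives $|\nabla P_kR^a\cdot u|^2\le C|u|^2P_k|\nabla R^a|^2$. Maximizing over unit vectors $u$ and then summing over $a$ yields
$$|\nabla P_kR|^2\le C\,P_k|\nabla R|^2.\tag{8}$$

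Orthogonality of martingale differences gives
$$\operatorname{Var}R(\beta_k)=\sum_{s<k}\mathbb E\operatorname{Var}\big(Q_s(\beta_{s+1})\mid\beta_s\big),\qquad Q_s=P_{k-s-1}R.$$
The points $\beta_{s+1}^{(i,1)}$ and $\beta_{s+1}^{(i,0)}$ differ by $a_i=-\eta X_i^\top\psi_i(X_i\beta_s)$, and one of them equals $\beta_{s+1}$. Since $|a_i|\le C/\sqrt r$ and $Q_s$ is tame,
$$\big|Q_s(\beta_{s+1}^{(i,1)})-Q_s(\beta_{s+1}^{(i,0)})\big|\le|\nabla Q_s(\beta_{s+1})a_i|+C\sqrt\kappa\,|a_i|.$$
The matrix $p\sum a_ia_i^\top=\alpha\eta\Gamma(\beta_s)$ has spectral norm at most $C\alpha/r$ and trace at most $C\alpha$. By Efron–Stein, the $s$-th term is therefore at most
$$C\alpha\big(r^{-1}\mathbb E|\nabla Q_s(\beta_{s+1})|^2+\kappa\big).$$
Apply (8) and the Markov property, and sum over $s$. $\square$

### 3.2 Analysis of the fluctuations

We apply (7) first to the Hessian and then to the gradient. This shows that the gradient is nearly affine under the law of $\beta_k$, even when $\operatorname{Var}\beta_k$ is of order one. Put $\bar H_k=\mathbb EH(\beta_k)$ and $\bar\Gamma_k=\mathbb E\Gamma(\beta_k)$.

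**Lemma 3.4.** *In a $\kappa$-regular problem,*
$$\operatorname{Var}H(\beta_k)+\operatorname{Var}\Gamma(\beta_k)\le C\kappa r,\tag{9}$$
$$\mathbb E\big|F(\beta_k)-\mathbb EF(\beta_k)-\bar H_k(\beta_k-\mathbb E\beta_k)\big|^2\le C\kappa.\tag{10}$$

*Proof.* Both $H-\lambda I$ and $\Gamma$ have the form $M(\beta)=\operatorname{av}X_i^\top\chi_i(X_i\beta)X_i$. The functions $\chi_i$ have two bounded derivatives and vanish when $\mu_i>\kappa^3$. By Lemma 2.2(a), (b) and (d), $M/\sqrt r$ is tame. Moreover $\nabla M=\operatorname{av}(X_i^\top)^{\otimes3}\nabla\chi_i$, so Lemma 2.2(c) gives
$$|\nabla M|^2=\operatorname{av}_{i,j}\big\langle\nabla\chi_i,(X_iX_j^\top)^{\otimes3}\nabla\chi_j\big\rangle\le C\operatorname{av}_{i,j}K_{ij}^3\le C\kappa r^2.$$
Applying (7) to $M/\sqrt r$ proves (9).

The map $R(\beta)=F(\beta)-\bar H_k\beta$ is tame by Lemma 2.2(a) and (d). It satisfies $\mathbb E|\nabla R(\beta_k)|^2=\operatorname{Var}H(\beta_k)$. Now (7) and (9) give (10). $\square$

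Define $\tilde A_0=0$ and
$$\tilde A_{k+1}=(I-\alpha\bar H_k)\tilde A_k(I-\alpha\bar H_k)+\alpha\sigma\bar\Gamma_k,$$
and let $\tilde Z_k\sim N(\mathbb E\beta_k,\tilde A_k)$.

**Lemma 3.5.** *In a $\kappa$-regular problem, $\|\operatorname{Cov}\beta_k-\tilde A_k\|_{\rm tr}\le C\sqrt\kappa$. For every evaluation family,*
$$\operatorname{av}_j\big|\mathbb E\varphi_j(X_j'\beta_k)-\mathbb E\varphi_j(X_j'\tilde Z_k)\big|^2\le C\kappa.$$

*Proof.* Let $G_0=0$ and $G_{k+1}=(I-\alpha\bar H_k)G_k+\xi_{k+1}$. Then $\operatorname{Cov}G_k=\tilde A_k$ and $\mathbb E|G_k|^2\le C$. Subtract this recursion from the one for $\beta_k-\mathbb E\beta_k$. The noise cancels, and (10) gives
$$\mathbb E|\beta_k-\mathbb E\beta_k-G_k|^2\le C\kappa.\tag{11}$$
The first claim follows from (11), Cauchy–Schwarz and
$$\|uu^\top-vv^\top\|_{\rm tr}\le(|u|+|v|)\,|u-v|.\tag{12}$$

For the second claim, (11) allows us to replace $\beta_k$ by $\mathbb E\beta_k+G_k$. Write $G_k=\sum_{s<k}U_s\xi_{s+1}$, where the $U_s$ are deterministic and $\|U_s\|\le C$. Fix $j$. Given the first $s$ batches,
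$$Y_s:=X_j'U_s\xi_{s+1}=\sum_i(D_{s+1,i}-p)b_i,\qquad b_i=-\eta X_j'U_sX_i^\top\psi_i(X_i\beta_s),$$
is a sum of independent centered vectors. Its conditional covariance is
$$V_{s,j}=\alpha\sigma X_j'U_s\Gamma(\beta_s)U_s^\top X_j'^\top.$$
Lemma 2.2(a), (d) and Cauchy–Schwarz give $\operatorname{av}\mathbf 1\{\mu_i\le\kappa^3\}|X_iu|^3\le\sqrt{\kappa r}\,|u|^3$. Applying this to the $q$ columns of $U_s^\top X_j'^\top$, we obtain
$$p\sum_i|b_i|^3\le Cnp\,\eta^3\sqrt{\kappa r}\;r^{3/2}\le C\alpha\sqrt\kappa.$$

Now replace $Y_{k-1},Y_{k-2},\dots,Y_0$, in this order, by independent Gaussian vectors with covariances $\mathbb EV_{s,j}$. At step $s$, condition on the first $s$ batches and on the Gaussians already inserted, and proceed in two stages.

First exchange each summand of $Y_s$ for a centered Gaussian with the same covariance. By Taylor's formula (Lindeberg's method), this changes the expectation of $\varphi_j$ by at most $Cp\sum|b_i|^3$. Then change the Gaussian covariance from $V_{s,j}$ to $\mathbb EV_{s,j}$, using
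$$\big|\mathbb E\varphi(N(a,V))-\mathbb E\varphi(N(a',V'))\big|\le C(|a-a'|+|V-V'|).\tag{13}$$
This inequality holds for $\varphi$ with two bounded derivatives, by differentiation along the segment from $(a,V)$ to $(a',V')$.

The total error for the index $j$ is at most $C\sqrt\kappa+C\sum_s\mathbb E|V_{s,j}-\mathbb EV_{s,j}|$. By Lemma 2.2(b) and (9),
$$\operatorname{av}_j\operatorname{Var}V_{s,j}\le C\alpha^2\sigma^2r\cdot\kappa r\le C\alpha^2\kappa.$$
Minkowski's inequality completes the proof. $\square$

### 3.3 Analysis of the moment dynamics

The next lemma shows that (3) is stable under errors in its coefficients. It does not require regularity.

**Lemma 3.6.** *Let $m_0'=\beta_0$, $A_0'=0$ and*
$$m_{k+1}'=m_k'-\alpha F_k',\qquad A_{k+1}'=(I-\alpha H_k')A_k'(I-\alpha H_k')+\alpha\sigma\Gamma_k',$$
*where $H_k'$ is symmetric, $\|H_k'\|\le2L$ and $\Gamma_k'\succeq0$. With $Z_k'\sim N(m_k',A_k')$, put*
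$$e_k=|F_k'-\mathbb EF(Z_k')|+r^{-1}\|H_k'-\mathbb EH(Z_k')\|_*+r^{-1}\|\Gamma_k'-\mathbb E\Gamma(Z_k')\|_*.$$
*Then $\Delta_k:=|m_k-m_k'|+\|A_k-A_k'\|_*\le C\alpha\sum_{s<k}e_s$. For every evaluation family,*
$$\operatorname{av}_j\big|\mathbb E\varphi_j(X_j'Z_k)-\mathbb E\varphi_j(X_j'Z_k')\big|^2\le C\Delta_k^2.\tag{14}$$

*Proof.* Inequality (14) follows from (13) and Lemma 2.2(a), (b). Apply it to the entries of $\psi_i$, $\nabla\psi_i$ and $\psi_i\psi_i^\top$, and use Lemma 2.2 again. This gives
$$|F_k'-\mathbb EF(Z_k)|+r^{-1}\|H_k'-\mathbb EH(Z_k)\|_*+r^{-1}\|\Gamma_k'-\mathbb E\Gamma(Z_k)\|_*\le e_k+C\Delta_k.$$
Subtracting the covariance recursions, we find
$$\|A_{k+1}'-A_{k+1}\|_*\le(1+C\alpha)\|A_k'-A_k\|_*+C\alpha\|A_k\|\,\|H_k'-\mathbb EH(Z_k)\|_*+\alpha\sigma\|\Gamma_k'-\mathbb E\Gamma(Z_k)\|_*.$$
Here $\sigma\le L/r$, and (3) gives $\|A_k\|\le C/r$. Together with the recursions for the means, this yields $\Delta_{k+1}\le(1+C\alpha)\Delta_k+C\alpha e_k$. $\square$

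*Proof of Theorem 3.1.* Take $\kappa=\mu^{1/4}$. By Markov's inequality, at most a fraction $\mu/\kappa^3=\kappa$ of the samples have $\mu_i>\kappa^3$. Setting their losses to zero gives a $\kappa$-regular problem. Let $\beta_k^\circ$ be its iterates, driven by the same batches.

The difference $\beta_k-\beta_k^\circ$ obeys Lemma 3.2. There $M_{k,i}$ is the average of $\nabla\psi_i$ over a segment, and $f_{k,i}=\mathbf 1\{\mu_i>\kappa^3\}\psi_i(X_i\beta_k^\circ)$. Hence
$$\mathbb E|\beta_k-\beta_k^\circ|^2\le C\kappa.\tag{15}$$

Form $\tilde A_k$ for the regular problem. Apply Lemma 3.6, for the original problem, to $(m_k',A_k')=(\mathbb E\beta_k^\circ,\tilde A_k)$. We claim that $e_k\le C\sqrt\kappa$. By Lemma 2.2(a), (b), it suffices to compare the expectations of $\psi_i$, $\nabla\psi_i$ and $\psi_i\psi_i^\top$ in mean square over $i$. The retained samples contribute $C\kappa$ by Lemma 3.5. The others contribute $C\kappa$ by boundedness.

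Thus $\Delta_k\le C\sqrt\kappa$. Combining this with Lemma 3.5, (12), (14) and (15) proves (4) and (5).

Finally, the scalar function $R(\beta)=\operatorname{av}\varphi_j(X_j'\beta)$ satisfies $|\nabla R|+\|\nabla^2R\|\le C$. It is tame because $\kappa r\ge1$. By (7), $\operatorname{Var}R(\beta_k^\circ)\le C\kappa$. With (5) and (15), this proves (6). $\square$

### 3.4 Necessity of the condition on the design

**Theorem 3.7.** *(Converse). There is an absolute constant $c>0$ with the following property. For every design with $q=1$ and $\|\mathbb X\|=1$, there are losses and parameters satisfying Assumption 2.1 with $L=20$ such that*
$$|\mathbb E\beta_2-m_2|\ge c\mu^{3/2}.$$

*Proof.* Write $X_i=x_i^\top$ and note that $r\le n$. Take $\alpha=1$, $\lambda=0$, $\beta_0=0$, $p=r/(20n)$ and
$$\psi_j(u)=\tfrac1{20}+a_j(\cos u-1)+b_j\sin u,\qquad a_j^2+b_j^2\le1.$$
Then $\beta_1=-r^{-1}\sum D_{1,i}x_i$ does not depend on the $a_j,b_j$, and it has the same mean and covariance as $Z_1$. Put
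$$\delta_j=\mathbb Ee^{\mathrm ix_j^\top\beta_1}-\mathbb Ee^{\mathrm ix_j^\top Z_1}.$$
For any signs $\epsilon_j$, we can choose $a_j,b_j$ so that $\mathbb E\beta_2-m_2=\operatorname{av}\epsilon_j|\delta_j|x_j$.

Fix $j$. Let $s=p(1-p)\le1/20$ and $z_i=x_i^\top x_j/r\in[-1,1]$. We use $2(1-\cos z)\le z^2-\frac{29}{360}z^4$ for $|z|\le1$, and $\log(1-t)\ge-t-t^2$ for $0\le t\le\frac12$. They give
$$\big|\mathbb Ee^{\mathrm ix_j^\top\beta_1}\big|^2=\prod_i\big(1-2s(1-\cos z_i)\big)\ge\exp\Big(-s\sum z_i^2+\frac s{40}\sum z_i^4\Big).$$
The corresponding quantity for $Z_1$ is $\exp(-s\sum z_i^2)$. Since $s\sum z_i^2\le1/20$ and $s\sum z_i^4=(1-p)\mu_j/20$, we obtain $|\delta_j|\ge c\mu_j$.

It remains to choose the signs. For every vector $w$,
$$\operatorname{av}|\delta_j||x_j^\top w|\le|w|\max_\epsilon\big|\operatorname{av}\epsilon_j|\delta_j|x_j\big|.$$
Average this over $w\sim N(0,\mathbb X)$. We have $\mathbb E|w|\le\sqrt r$ and $x_j^\top\mathbb Xx_j=\operatorname{av}_iK_{ij}^2\ge r\mu_j$. Hence the maximum is at least $c\operatorname{av}\mu_j^{3/2}\ge c\mu^{3/2}$. $\square$

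Consequently, for $q=1$, $L\ge20$ and $T\ge2$, recursion (3) is asymptotically exact along a sequence of designs, uniformly over admissible losses and parameters, if and only if $\mu\to0$.

## 4 Convergence analysis for convex losses

**Theorem 4.1.** *(Limit Formula). In addition to Assumption 2.1, suppose that $|\beta_0|\le L$, $0\preceq\nabla^2\ell_i\preceq\Lambda I$, and*
$$\gamma:=\lambda\big(2-\alpha(\lambda+\Lambda)-\sigma r\Lambda\big)>0.$$
*Then (3) converges to its unique fixed point $(m_\infty,A_\infty)$, and $m_\infty$ is the minimizer of $\mathcal L_{A_\infty}$. There are $C,\theta>0$, depending only on $q,L,\gamma$, such that the left sides of (4)–(6) are at most $C\mu^\theta$ for all $k$. The averages $k^{-1}\sum_{s<k}\beta_s$ converge in mean square to a deterministic vector $\bar\beta$, and*
$$\big|\bar\beta-\operatorname{argmin}\mathcal L_{A_\infty}\big|\le C\mu^\theta.$$

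*Proof.* Let $\Phi$ denote one random step of (1), and let $\delta=w-w'$. The mean of $\Phi(w)-\Phi(w')$ is $(I-\alpha B)\delta$, where $B=\lambda I+\operatorname{av}X_i^\top M_iX_i$ with $0\preceq M_i\preceq\Lambda I$. Its variance is
$$\alpha\sigma\operatorname{av}|X_i^\top M_iX_i\delta|^2\le\alpha\sigma r\Lambda\,\delta^\top B\delta.$$
Since $B^2\preceq(\lambda+\Lambda)B$, we obtain
$$\mathbb E|\Phi(w)-\Phi(w')|^2\le(1-\gamma\alpha)|w-w'|^2.\tag{16}$$
The mean and the variance of $\Phi(0)$ are $O(\alpha)$. Expanding the square and using (16) therefore gives
$$\mathbb E|\Phi(w)|^2\le(1-\gamma\alpha)|w|^2+C\alpha|w|+C\alpha\le(1-\gamma\alpha/2)|w|^2+C\alpha.\tag{17}$$

We show that (3) inherits both bounds. Let $(Z,Z')$ be a jointly Gaussian optimal coupling of two Gaussian laws. Let $\Pi$ be the $L^2$ projection onto affine functions of $(Z,Z')$. Gaussian integration by parts gives
$$\Pi\big(Z-\alpha F(Z)\big)=\mathbb EZ-\alpha\mathbb EF(Z)+(I-\alpha\mathbb EH(Z))(Z-\mathbb EZ),$$
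and likewise for $Z'$. Let $(\xi,\xi')$ be the noise terms of $\Phi(Z)$ and $\Phi(Z')$ for a common batch. Add to the two projections an independent centered Gaussian pair with the joint covariance of $(\xi,\xi')$. This couples the two laws produced by one step of (3).

As $\Pi$ is a contraction, the cost of this coupling is at most $\mathbb E|\Phi(Z)-\Phi(Z')|^2$. In the same way, $\mathbb E|Z_{k+1}|^2\le\mathbb E|\Phi(Z_k)|^2$.

Hence both recursions contract $W_2^2$ by the factor $1-\gamma\alpha$, and both have bounded second moments by (17). Gaussian laws form a closed set in $W_2$. Banach's theorem gives unique fixed laws, with
$$W_2(\beta_k,\beta_\infty)+W_2(Z_k,Z_\infty)\le Ce^{-\gamma\alpha k/2}.\tag{18}$$
At the fixed point $\nabla\mathcal L_{A_\infty}(m_\infty)=0$, and $\mathcal L_{A_\infty}$ is strongly convex.

Next we track the dependence on $T$ in Section 3. It enters through powers of $T$ and finitely many factors $(1+C\alpha)^k$. The rate $C$ in these factors is independent of $T$, except in Lemma 3.6, where it involves $r\|A_k\|$. In the present setting $\|I-\alpha\mathbb EH(Z_k)\|^2\le1-\gamma\alpha$, so $r\|A_k\|$ is bounded uniformly in $k$. The constants in Theorem 3.1 are therefore at most $e^{C(1+T)}$.

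The left side of (4), and the square roots of those of (5) and (6), are $W_2$-Lipschitz in both laws on sets of bounded second moment. For $k>T/\alpha$, compare with the time $\lfloor T/\alpha\rfloor$ using (18). This bounds all three quantities, for every $k$, by
$$e^{C(1+T)}\mu^{1/8}+Ce^{-\gamma T/2}.$$
Choose $T$ to be a small multiple of $\log(1/\mu)$.

Finally, put $\bar\beta=\mathbb E\beta_\infty$. By (16),
$$\big|\mathbb E[\beta_{k+j}\mid\beta_k]-\bar\beta\big|\le(1-\gamma\alpha)^{j/2}(C+|\beta_k|).$$
The correlations of $\beta_k-\bar\beta$ thus decay geometrically, so the averages converge to $\bar\beta$ in mean square. Letting $k\to\infty$ in (4) proves the last claim. $\square$

## 5 Statistical efficiency in the linear model

We now show that the smoothing is also visible at the finer scale of the statistical error. Consider
$$Y_i=x_i^\top\beta^*+\varepsilon_i,\qquad\varepsilon\sim N(0,I_n),\qquad\beta^*\sim N(0,s^2I_d/n),$$
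with $\varepsilon$ and $\beta^*$ independent. At this signal strength the best ridge penalty is of order one.

Take a sequence of designs with $\mathbb X=I_d$, $|x_i|^2=d$ and $\max_i\mu_i\to0$. Unions of a growing number of mutually unbiased bases, scaled by $\sqrt d$, are examples. Then $r=d$, and $d/n\le\mu_i\to0$. The problem is $\kappa$-regular with $\kappa=\max_i\mu_i^{1/3}\to0$.

Let $\psi_i(u)=\psi(u-Y_i)$, where $\psi$ is odd, satisfies Assumption 2.1, and has $0\le\psi'\le\Lambda$. Start from $\beta_0=0$. Fix $s$, $\alpha$, $\lambda$ and $\tau=\sigma d$ with $\gamma>0$. This means $p=\alpha d/(\alpha d+\tau n)$, so $\tau=0$ is the full batch. Constants may now depend on these fixed quantities. Define
$$\psi_v(u)=\mathbb E\psi(u+\sqrt v\,g),\qquad h(v)=\mathbb E\psi_v'(g),\qquad\omega(v)=\mathbb E\psi(\sqrt{1+v}\,g)^2.$$

**Theorem 5.1.** *(Asymptotic Risk). The equation*
$$v\,(\lambda+h(v))\big(2-\alpha(\lambda+h(v))\big)=\tau\,\omega(v)\tag{19}$$
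*has a unique solution $v\ge0$. With $h=h(v)$, the limit $\bar\beta=\bar\beta(Y)$ of the averaged iterates satisfies*
$$\frac nd\,\mathbb E\Big|\bar\beta-\frac{\operatorname{av}x_i\psi_v(Y_i)}{\lambda+h}\Big|^2\to0,\qquad\frac nd\,\mathbb E|\bar\beta-\beta^*|^2\to\frac{\lambda^2s^2+\mathbb E\psi_v(g)^2}{(\lambda+h)^2}.\tag{20}$$

Thus minibatch sampling replaces the score function $\psi$ by its Gaussian smoothing $\psi_v$.

*Proof.* **Step 1: the scalar recursion.** Let $v_0=0$ and
$$v_{k+1}=\big(1-\alpha(\lambda+h(v_k))\big)^2v_k+\alpha\tau\,\omega(v_k).$$
For $Z=\sqrt{v_k}\,g$, the number $\sqrt{v_{k+1}}$ is the $L^2$ norm of the pair
$$\Big(\Pi\big(Z-\alpha\lambda Z-\alpha\,\mathbb E[\psi(Z+\varepsilon_1)\mid g]\big),\ \sqrt{\alpha\tau}\,\psi(Z+\varepsilon_1)\Big),$$
where $\Pi$ projects onto multiples of $g$. Compare two starting values using the same $g$ and $\varepsilon_1$. The difference quotient $M$ of $\psi$ lies in $[0,\Lambda]$, so with $\bar M=\mathbb E[M\mid g]$,
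$$(1-\alpha(\lambda+\bar M))^2+\alpha\tau\,\mathbb E[M^2\mid g]\le1-\gamma\alpha.$$
Hence $\sqrt{v_k}\mapsto\sqrt{v_{k+1}}$ is a contraction. Its fixed point is the unique solution of (19), and $v_k\to v$.

**Step 2: the long-run coefficients.** Let $\mathbb E_D$ denote expectation over the batches. Call a quantity *negligible* if its $\limsup_n\limsup_k$ is zero. We claim that
$$\operatorname{av}\mathbb E\big|\mathbb E_D\psi'(x_i^\top\beta_k-Y_i)-\psi_v'(Y_i)\big|^2\quad\text{and}\quad d^{-1}\mathbb E|H(\beta_k)-(\lambda+h)I|^2\tag{21}$$
are negligible.

Conditionally on $Y$, apply Lemma 3.6 with $F_k'=0$, $H_k'=(\lambda+h(v_k))I$ and $\Gamma_k'=\omega(v_k)I$. Then $m_k'=0$ and $A_k'=v_kI/d$. Replacing $Y$ by $\varepsilon$ changes $e_k$ by at most $C|\beta^*|$, by Lemma 2.2. For bounded $\chi$ with $\mathbb E\chi(\varepsilon_1)=0$, independence gives
$$\mathbb E|\operatorname{av}x_i\chi(\varepsilon_i)|^2\le Cd/n,\qquad\mathbb E|\operatorname{av}x_ix_i^\top\chi(\varepsilon_i)|^2\le Cd^2/n.$$
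Since $\|B\|_*\le2\sqrt d\,|B|$, we get $\mathbb Ee_k^2\le Cd/n$.

Fix $k$ and replace $v$ by $v_k$ in (21). The first quantity then tends to zero by (5) and (14). For the second, use (9) to replace $H(\beta_k)$ by $\mathbb E_DH(\beta_k)$. Then use the first quantity and Lemma 2.2(b) to replace this by $\lambda I+\operatorname{av}x_ix_i^\top\psi_{v_k}'(Y_i)$, and finish with the bound on $e_k$.

The square roots of both quantities in (21) are $W_2$-Lipschitz in the conditional law of $\beta_k$. Also, (18) holds uniformly in $Y$ and $n$, and $v_k\to v$. The claim follows.

**Step 3: the influence of one response.** Let $b_k(Y)=\mathbb E_D\beta_k$ and $J_j(w)=\mathbb E_D\nabla\beta_j(w)$. The chain rule gives
$$n\frac{\partial b_k}{\partial Y_i}=\alpha\sum_{j=0}^{k-1}\mathbb E_D\Big[\psi'(x_i^\top\beta_{k-j-1}-Y_i)\,J_j\big(\beta_{k-j}^{(i,1)}\big)\,x_i\Big],\tag{22}$$
where the superscript sets $D_{k-j,i}=1$. By (16), $\|J_j\|\le(1-\gamma\alpha)^{j/2}$. After division by $\sqrt d$, the tails of (22) are therefore uniformly small, and we may treat each $j$ separately.

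The identity map is tame, so Lemma 3.3 gives
$$\|J_j(\beta_{k-j}^{(i,1)})-J_j(\beta_{k-j})\|\le C_j\sqrt\kappa.$$
Put $\varrho=1-\alpha(\lambda+h)$ and $E_l=H(\beta_l(w))-(\lambda+h)I$. Then
$$J_{l+1}(w)=\varrho J_l(w)-\alpha\,\mathbb E_D[E_l\nabla\beta_l(w)].$$
Applying Cauchy–Schwarz to each row, as for (8), gives $|\mathbb E_D[E_l\nabla\beta_l]|^2\le\mathbb E_D|E_l|^2$. By (21) and the Markov property, $d^{-1}\mathbb E|J_j(\beta_{k-j})-\varrho^jI|^2$ is negligible.

Insert these two estimates and the first part of (21) into (22). Since $\operatorname{av}|Bx_i|^2=|B|^2$ and $\alpha\sum_j\varrho^j=1/(\lambda+h)$, the quantity
$$d^{-1}\operatorname{av}\mathbb E\Big|n\frac{\partial b_k}{\partial Y_i}-\frac{x_i\psi_v'(Y_i)}{\lambda+h}\Big|^2\tag{23}$$
is negligible.

**Step 4: conclusion.** The function $b_k(Y)-\operatorname{av}x_i\psi_v(Y_i)/(\lambda+h)$ is odd in $Y$, so its mean is zero. The vector $Y$ is centered Gaussian with $\|\operatorname{Cov}Y\|=1+s^2$. By the Gaussian Poincaré inequality, $n/d$ times the second moment of this function is at most $1+s^2$ times (23). Let $k\to\infty$, using Fatou's lemma, and then let $n\to\infty$. This proves the first limit in (20).

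Taylor's formula gives
$$\operatorname{av}x_i\psi_v(Y_i)=\operatorname{av}x_i\psi_v(\varepsilon_i)+h\beta^*+\operatorname{av}x_i(\psi_v'(\varepsilon_i)-h)x_i^\top\beta^*+\rho,$$
where $|\rho|^2\le C\operatorname{av}(x_i^\top\beta^*)^4$ by Lemma 2.2(a). The last two terms have second moments $O(d^2/n^2)$. Up to an error $o(\sqrt{d/n})$ in $L^2$, we therefore have
$$\bar\beta-\beta^*=\frac{\operatorname{av}x_i\psi_v(\varepsilon_i)-\lambda\beta^*}{\lambda+h}.$$
The two terms are independent and centered, which gives the second limit. $\square$

**Corollary 5.2.** *Let $\psi(u)=\operatorname{erf}(u/(a\sqrt2))$, the score of a smoothed absolute loss. For all $a,s>0$, there are $\alpha,\lambda,\tau>0$ such that the limiting risk of averaged minibatch gradient descent is strictly smaller than the infimum, over fixed positive ridge penalties, of the limiting risk of the full-batch minimizer.*

*Proof.* Put $t=1/(1+a^2+v)$. Then $h(v)^2=2t/\pi$, and the arcsine formula for Gaussian signs gives $\mathbb E\psi_v(g)^2=\frac2\pi\arcsin t$. For fixed $v$, Cauchy–Schwarz shows that the risk in (20) is minimized by $\lambda=\mathbb E\psi_v(g)^2/(hs^2)$. The minimum is
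$$\big(s^{-2}+t/\arcsin t\big)^{-1},$$
which decreases strictly in $v$. The full batch has $v=0$.

Choose a small $v>0$, the corresponding $\lambda$, and a small $\alpha$. Define $\tau$ by (19). Then $\tau$ is small, so $\gamma>0$ and Theorem 5.1 applies. $\square$

For example, if $a=1/5$ and $s$ is large, then $v=1/4$ is admissible. It raises the efficiency $t/\arcsin t$ from about $0.74$ to about $0.87$.

## 6 Conclusion and Future Work

On every design with small $\mu$, random minibatches inject Gaussian noise into the pre-activations, and the mean iterate descends the resulting dropout loss. The noise level is set by the covariance recursion (3). No weaker condition on the design gives this conclusion for all admissible losses. For penalized convex losses and stable steps the description persists for all time, and the smoothing can improve statistical efficiency beyond what a ridge penalty achieves.

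### 6.1 Future Work

- **Sharp rates:** The exponents $1/8$ and $3/2$ do not match, and we have not optimized them.
- **Larger model classes:** Our proofs require bounded smooth gradients and fixed $q$. They do not cover ReLU activations or growing width.
- **Long training without convexity:** Theorem 3.1 covers bounded horizons. Later transitions between basins may require more than one Gaussian component.

## 7 Appendices

### A Proof of Lemma 2.2

(a) The first inequality restates $\|\mathbb X\|\le1$, and the second is its adjoint. The third follows from $|w^\top(\operatorname{av}X_i^\top M_iX_i)u|\le\max\|M_i\|\operatorname{av}|X_iw||X_iu|$.

(b) We have $\operatorname{av}|X_iBX_i^\top|^2\le r\operatorname{av}|X_iB|^2\le r|B|^2$. The second inequality is the adjoint of this one. The third follows from the second and $\|X_i^\top M_iX_i\|_{\rm tr}\le r|M_i|$.

(c) We have $K_{ij}\le r$ and $\operatorname{av}_{i,j}K_{ij}^2=\operatorname{Tr}\mathbb X^2\in[1,r]$. Hence $1\le\operatorname{av}_{i,j}K_{ij}^4\le r^3$. Cauchy–Schwarz gives $\operatorname{av}_{i,j}K_{ij}^3\le(r\cdot\mu r^3)^{1/2}$.

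(d) Stack the matrices $X_i^{\otimes4}$ with $\mu_i\le\kappa^3$ into a matrix $V$. The blocks of $VV^\top$ are $(X_iX_j^\top)^{\otimes4}$ and have spectral norm at most $K_{ij}^4$. Bounding by the largest row sum of block norms gives $\|VV^\top\|\le nr^3\kappa^3$. Therefore
$$\operatorname{av}\mathbf 1\{\mu_i\le\kappa^3\}|X_iu|^8=n^{-1}|Vu^{\otimes4}|^2\le\kappa^3r^3|u|^8.$$
Combine this with (a), using Hölder's inequality and $t^4=(t^2)^{2/3}(t^8)^{1/3}$. $\square$
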